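\documentclass[reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}[Theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remm}{Remark}

\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\CE{\mathcal{E}}
\def\CF{\mathcal{F}}
\def\var{\mathrm{Var}}
\newcommand{\tr}[1]{\,{}^t\!#1}
\newcommand{\normdeux}[1]{\Vert #1\Vert_{2}}
\newcommand{\normsup}[1]{\Vert #1\Vert_{\infty}}

\begin{document}

\title{Backfitting partially linear models with periodic exogenous variables: a short proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Brossat, Oppenheim and Viano gave almost sure rates, uniform in the number of iterations, for kernel backfitting in a partially linear autoregression whose input has an unknown period. We derive these rates from one elementary martingale bound and Jensen's inequality. No mixing property is used, and the system noise need not have a density. Two conditions on the kernel, used tacitly in the original proof, are made explicit and shown to be necessary for nonnegative kernels.
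\begin{center}
\textbf{R\'esum\'e}
\end{center}
Une majoration \'el\'ementaire de martingale et l'in\'egalit\'e de Jensen donnent une preuve courte, sans propri\'et\'e de m\'elange, du th\'eor\`eme de Brossat, Oppenheim et Viano sur la convergence du backfitting.
\end{abstract}

\vskip .5cm

{\bf keywords:} backfitting, kernel smoothing, martingales, partially linear models, periodically correlated processes.

\section{Introduction}
This note deals with the model
\begin{equation}\label{model}
X_n=a_1X_{n-1}+\cdots+a_pX_{n-p}+b(e_n)+\sigma(e_n)\varepsilon_n,\qquad n\in\Z,
\end{equation}
where the observed input $(e_n)$ is a periodic signal perturbed by white noise. One wants to recover the $a_j$'s, $b$ and $\sigma$ without knowing the period.

Partially linear models were used in \cite{Eng} to relate electricity sales to temperature. For (\ref{model}), Brossat, Oppenheim and Viano \cite{BOV} proposed to alternate kernel smoothing and least squares. Their main result (Theorem 2 of \cite{BOV}) bounds the errors after $k$ iterations on a sample of size $n$. We give a simpler proof of it. The only earlier proof we know is the original one.

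\subsection{Elements of discussion}
\subsubsection{Backfitting}
The error on the $a_j$'s follows an affine recursion in $k$, and the main task is to show that its matrix $A_n$ is a contraction for large $n$. This point of view comes from \cite{Buj}, and we take the recursion from \cite{BOV}. There, the powers of the limit of $A_n$ are studied through matrix inversion formulas, written out for period $2$. A separate ARMA argument shows that the least squares step is well defined.

Here the limit is written $M^{-1}N$, where $M$ and $N$ are the second moment matrices of the regressor and of its conditional mean given the input. The inequality $0\leq N<M$ then settles both questions, for every period. Reading backfitting as a succession of projections is classical: see \cite{Buj,Ans,Mam}, and also \cite{Xia} for convergence with Nadaraya--Watson smoothers. The positivity of $M-N$ is the identifiability condition of \cite{Rob}.

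\subsubsection{Dependence}
The longest part of the proof in \cite{BOV} concerns kernel averages of past values of $X$. It conditions on the whole input sequence, applies a mixing theorem for linear processes, estimates covariances, and ends with an inequality of Rio for mixing sequences.

These steps disappear if one conditions on the past instead. At date $l-1$ the regressor is known, while $e_l$ is independent of all that has happened. The kernel averages are therefore martingales plus explicit terms, and a single bound covers them all. In \cite{BOV}, a martingale is used for one remainder, which contains no kernel. The martingale treatment of kernel estimators is well established \cite{Duf,Hil,Wan}. Our Lemma \ref{mart} is a bounded variant of Theorem 2.1 of \cite{Wan}. We prove it in full, by the usual exponential method (see \cite{Fre}).

\subsubsection{Comments on the result}
The rates, the supremum over the whole support and the uniformity in $k$ are those of \cite{BOV}. We drop the assumption that $\varepsilon_n$ has a smooth density. We allow every bandwidth for which the bounds tend to zero, whereas the original proof treats $h_n\sim n^{\beta_1}(\ln n)^{\beta_2}$ with $-1<\beta_1<0$.

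One correction is needed. The statement in \cite{BOV} only asks for a Lipschitz kernel with integral $1$. Its proof also uses a moment of the kernel, to bound the bias, and a lower bound on the denominators. We list these two requirements as (\ref{Ka}) and (\ref{Kb}). Section \ref{examples} shows that the statement is false if either is removed.

\section{Estimation of the components}
Put $\theta=\tr{(a_1,\ldots,a_p)}$, $\phi_l=\tr{(X_{l-1},\ldots,X_{l-p})}$ and
$$
\xi_l=\sigma(e_l)\varepsilon_l,\qquad Z_l=b(e_l)+\xi_l,
$$
so that $X_l=\tr{\phi_l}\theta+Z_l$. Sums and maxima in $l$ run over $p<l\leq n$. Given a kernel $K$ and a bandwidth $h=h_n$, let $K_h(u)=K(u/h)/h$. The kernel smoother of a scalar or vector sequence $Y=(Y_l)$ is
$$
S_nY(e)=\frac{1}{nD_n(e)}\sum_lY_lK_h(e-e_l),\qquad D_n(e)=\frac1n\sum_lK_h(e-e_l).
$$
With $\Sigma_n=\sum_l\phi_l\tr{\phi_l}$, the algorithm of \cite{BOV} runs as follows.
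\begin{itemize}
\item Start from a fixed vector $\hat\theta_n^{(1)}=\hat\theta^{(1)}$.
\item For $k\geq1$, compute
$$
\hat b_n^{(k)}=S_n\big(X-\tr{\phi}\,\hat\theta_n^{(k)}\big),\qquad
\hat\theta_n^{(k+1)}=\Sigma_n^{-1}\sum_l\phi_l\big(X_l-\hat b_n^{(k)}(e_l)\big).
$$
\item On stopping at $k\geq2$, put
$$
\hat\sigma^2_{n,k}=S_n(\hat\xi^{\,2}),\qquad\text{where}\quad
\hat\xi_l=X_l-\tr{\phi_l}\hat\theta_n^{(k)}-\hat b_n^{(k-1)}(e_l).
$$
\end{itemize}
Some kernel sums in \cite{BOV} stop at $n-1$. This makes no difference (Remark \ref{last}).

\section{Main results}
\subsection{Hypotheses}\label{hyp}
\begin{itemize}
\item $\mathcal H_1$: \underline{Input}. We have $e_n=s_n+\eta_n$, where $(s_n)$ is deterministic with period $T$. The $\eta_n$ are i.i.d., with a density $f$ which is continuous and positive on an interval $[-c,c]$ and zero elsewhere. We write
$$
f_l=f(\cdot-s_l),\qquad \bar f=\frac1T\sum_{r=1}^Tf_r,\qquad \CE=\bigcup_{r=1}^T[s_r-c,s_r+c],
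$$
and $\normsup{\cdot}$ is the supremum norm on $\CE$.
\item $\mathcal H_2$: \underline{System noise}. The $\varepsilon_n$ are i.i.d., bounded, with mean $0$ and variance $1$. The sequence $(\varepsilon_n)$ is independent of $(\eta_n)$.
\item $\mathcal H_3$: \underline{Stability}. All roots of $z^p-a_1z^{p-1}-\cdots-a_p$ have modulus less than $1$, and $(X_n)$ is the causal solution (\ref{sol}) of (\ref{model}).
\item $\mathcal H_4$: \underline{Functions}. On $\CE$, the functions $b$ and $\sigma^2$ are H\"older continuous with respective exponents $\gamma,\gamma'\in\,]0,1]$, and $\inf\sigma>0$.
\item $\mathcal H_5$: \underline{Kernel}. The function $K$, which may change sign, is Lipschitz and integrable (hence bounded), with $\int K=1$ and
\begin{gather}
\int|u|^\gamma|K(u)|\,du<\infty,\label{Ka}\\
\liminf_{n\to\infty}\ \inf_{e\in\CE}|K_{h_n}*\bar f(e)|>0.\label{Kb}
\end{gather}
\end{itemize}
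By (\ref{den}) below, condition (\ref{Kb}) says exactly that the denominator $D_n$ stays away from zero. It is automatic for symmetric nonnegative kernels (section \ref{examples}).

\subsection{The limit matrices}
Let $\mu_r=\E\phi_r$ and $q=T^{-1}\sum_{r=1}^T\mu_rf_r$. On $\CE$, put $m=q/\bar f$. Thus $m(e)$ is the mean of $\phi_r$ given $e_r=e$, when $r$ is drawn uniformly from a period. Define
$$
M=\frac1T\sum_{r=1}^T\E(\phi_r\tr{\phi_r}),\qquad N=\int_\CE m\tr{m}\,\bar f=\int_\CE q\tr{m}.
$$
\begin{Lem}\label{gap}
For every $v\neq0$ in $\R^p$, we have $0\leq\tr{v}Nv<\tr{v}Mv$.
\end{Lem}
The proof is deferred to the Appendix. It follows that $M$ is invertible, and that the symmetric matrix $M^{-1/2}NM^{-1/2}$ has its eigenvalues in $[0,1[$. Call $\lambda$ the largest one. Then $\lambda<1$ is the operator norm of $M^{-1}N$ for the norm $\Vert v\Vert_M=\normdeux{M^{1/2}v}$.

\subsection{Equations for the errors}
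Let $\tilde\theta_n^{(k)}=\theta-\hat\theta_n^{(k)}$. Substituting $X_l=\tr{\phi_l}\theta+Z_l$ in the algorithm gives
\begin{align}
\hat b_n^{(k)}-b&=(S_nZ-b)+\tr{(S_n\phi)}\,\tilde\theta_n^{(k)},\label{errb}\\
\tilde\theta_n^{(k+1)}&=\Sigma_n^{-1}\sum_l\phi_l\big((\hat b_n^{(k)}-b)(e_l)-\xi_l\big)
=A_n\tilde\theta_n^{(k)}+R_n,\label{errtheta}
\end{align}
where
$$
A_n=\Sigma_n^{-1}\sum_l\phi_l\tr{(S_n\phi(e_l))},\qquad
R_n=\Sigma_n^{-1}\sum_l\phi_l\big((S_nZ-b)(e_l)-\xi_l\big).
$$
Neither $A_n$ nor $R_n$ depends on $k$.

\subsection{Convergence result}
The Appendix shows that $A_n\to M^{-1}N$ and that $R_n$ is small. This gives the theorem of \cite{BOV}.
\begin{Theo}\label{main}
Assume $\mathcal H_{1,\ldots,5}$, and suppose that
$$
h_n\to0\qquad\text{and}\qquad\delta_n:=\sqrt{\frac{\ln n}{nh_n}}\to0 .
$$
Fix $\beta\in\,]\lambda,1[$. Almost surely, there are finite $C$ and $n_0$ such that, for all $n\geq n_0$, the estimators are well defined and
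\begin{align}
\normdeux{\hat\theta_n^{(k)}-\theta}+\normsup{\hat b_n^{(k)}-b}&\leq C\big(\delta_n+h_n^\gamma+\beta^k\big)&&\forall k\geq1,\label{res1}\\
\normsup{\hat\sigma^2_{n,k}-\sigma^2}&\leq C\big(\delta_n+h_n^{\min\{\gamma,\gamma'\}}+\beta^k\big)&&\forall k\geq2.\label{res2}
\end{align}
\end{Theo}

\section{Examples and comments on the kernel}\label{examples}
This section is not used in the proof. Let $K$ be a nonnegative Lipschitz kernel with integral $1$. We check that the conclusion of Theorem \ref{main} cannot hold for all models and bandwidths unless (\ref{Ka}) and (\ref{Kb}) are satisfied.

\subsection{The denominator}
Suppose that $K$ has positive mass on both half-lines. Every $e\in\CE$ is an endpoint of an interval of length $c$ contained in $\CE$. Hence
$$
K_h*\bar f(e)\geq\Big(\inf_\CE\bar f\Big)\min\Big\{\int_{-c/h}^0K,\ \int_0^{c/h}K\Big\},
$$
and (\ref{Kb}) holds. Otherwise $K$ vanishes on $]-\infty,0]$ or on $[0,\infty[$. Then $D_n$ vanishes at $\min\CE$ or at $\max\CE$, and $\hat b_n^{(k)}$ is undefined there for every $n$.

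\subsection{The moment}
Suppose that (\ref{Kb}) holds and (\ref{Ka}) fails. Take $s_n=0$, $\eta_n$ uniform on $[-1,1]$, $b(e)=|e|^\gamma$ and $h=n^{-1/4}$, so that $\delta_n=o(h^\gamma)$. Formulas (\ref{den}) and (\ref{bias}) and Lemma \ref{smooth}(i) below do not rely on (\ref{Ka}). They show that $S_n\phi$ is bounded, that $D_n(0)\to1/2$, and that
$$
h^{-\gamma}D_n(0)\,(S_nZ-b)(0)=\frac{n-p}{2n}\int_{-1/h}^{1/h}|u|^\gamma K(u)\,du+o(1)\longrightarrow\infty .
$$
But (\ref{res1}) and (\ref{errb}) would give $\normsup{S_nZ-b}=O(h^\gamma)$, on letting $k\to\infty$. So (\ref{res1}) fails.

\section{Appendix: Proofs}
Limits and $O$'s involving random quantities are almost sure, as $n\to\infty$.

\subsection{Preliminaries about the process}
With $\sum_{j\geq0}g_jz^j=(1-a_1z-\cdots-a_pz^p)^{-1}$, the causal solution of (\ref{model}) is
\begin{equation}\label{sol}
X_n=\sum_{j\geq0}g_jZ_{n-j}.
\end{equation}
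By $\mathcal H_3$, $\sum|g_j|<\infty$, so the $\phi_l$ are bounded by a constant. Let $\CF_l$ be the $\sigma$-field generated by $(\eta_j,\varepsilon_j)_{j\leq l}$. For an $\CF_l$-measurable variable, the conditional expectation given $\CF_{l-1}$ is obtained by integrating out $(\eta_l,\varepsilon_l)$. We denote it by $\E_{l-1}$. Since $\phi_l$ is $\CF_{l-1}$-measurable, every bounded deterministic Borel function $w$ satisfies
\begin{equation}\label{pred}
\E_{l-1}\big(\phi_l\,w(e_l)\big)=\phi_l\int wf_l .
\end{equation}

For each $r$, the sequence $(\phi_{r+jT})_j$ is a fixed function of the shifts of an i.i.d.\ sequence, hence stationary and ergodic. Moreover $f_l$ is bounded and depends only on $l$ modulo $T$. The ergodic theorem, applied in each residue class, gives
\begin{equation}\label{erg}
\frac{\Sigma_n}{n}\to M,\qquad \bar f_n:=\frac1n\sum_lf_l\to\bar f,\qquad q_n:=\frac1n\sum_l\phi_lf_l\to q,
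\end{equation}
the last two limits being uniform on $\R$.

\subsection{Proof of Lemma \ref{gap}}
The vector $m(e)$ is a convex combination of the $\mu_r$, with weights $f_r(e)/(T\bar f(e))$. By Jensen's inequality, $(\tr{v}m)^2\bar f\leq T^{-1}\sum_r(\tr{v}\mu_r)^2f_r$. Integrating,
$$
0\leq\tr{v}Nv\leq\frac1T\sum_{r=1}^T(\tr{v}\mu_r)^2=\tr{v}Mv-\frac1T\sum_{r=1}^T\var(\tr{v}\phi_r).
$$
Let $v_i$ be the first nonzero coordinate of $v$. Then $\tr{v}\phi_r$ is the sum of $v_i\sigma(e_{r-i})\varepsilon_{r-i}$ and of a variable independent of $\varepsilon_{r-i}$. Its covariance with $\varepsilon_{r-i}$ is $v_i\,\E\sigma(e_{r-i})\neq0$, so its variance is positive.\qed

\subsection{Proof of Theorem \ref{main}}
We take $n$ large enough to have $1/n\leq h\leq1$.

\subsubsection{A martingale bound}
\begin{Lem}\label{mart}
For $p<l\leq n$ and $e\in\CE$, let $U_l(e)$ be a real $\CF_l$-measurable variable, which may depend on $n$. Suppose that, for a constant $B$ independent of $n$ and $l$,
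$$
|U_l(e)|\leq B/h,\qquad\E_{l-1}|U_l(e)|\leq B,\qquad|U_l(e)-U_l(e')|\leq B|e-e'|/h^2 .
$$
Then $\big\Vert n^{-1}\sum_l(U_l-\E_{l-1}U_l)\big\Vert_\infty=O(\delta_n)$.
\end{Lem}
\begin{proof}
Fix $e$ and put $\Delta_l=U_l(e)-\E_{l-1}U_l(e)$, so that $\E_{l-1}\Delta_l^2\leq B^2/h$. Let $t=h\delta_n$. For large $n$, $t|\Delta_l|\leq2B\delta_n\leq1$. Since $\exp z\leq1+z+z^2$ on $[-1,1]$,
$$
\E_{l-1}\exp(\pm t\Delta_l)\leq\exp(B^2t^2/h)=n^{B^2/n}.
$$
Successive conditioning gives $\E\exp(\pm t\sum_l\Delta_l)\leq n^{B^2}$. As $tn\delta_n=\ln n$, Markov's inequality yields
$$
P\Big(\Big|\frac1n\sum_l\Delta_l\Big|>(B^2+5)\delta_n\Big)\leq2n^{-5}.
$$
Choose $O(n^3)$ points of $\CE$ such that every $e\in\CE$ is within $n^{-3}$ of one of them. By the Borel--Cantelli lemma, the bound $(B^2+5)\delta_n$ eventually holds at all these points. Passing to an arbitrary $e$ costs at most $2Bh^{-2}n^{-3}\leq2B/n=O(\delta_n)$.
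\end{proof}
We apply the lemma, coordinate by coordinate, in two cases. In both, the $Y_l$ are $\CF_l$-measurable and bounded by a constant.
\begin{itemize}
\item $U_l(e)=Y_lK_h(e-e_l)$, or the same with $|K_h|$. The assumptions hold because $K$ is bounded and Lipschitz, and $\E_{l-1}|K_h(e-e_l)|\leq(\sup f)\int|K|$.
\item $U_l(e)=Y_l$. The assumptions hold because $h\leq1$.
\end{itemize}

\subsubsection{Convergence of the smoother}
\begin{Lem}\label{smooth}~

(i) There is a constant $C$ such that, almost surely for large $n$, $S_n$ is well defined on $\CE$ and $\normsup{S_nY}\leq C\max_l|Y_l|$ for all sequences $Y$.

(ii) $\normsup{S_nZ-b}=O(\delta_n+h^\gamma)$ and $\normsup{S_n(\xi^2)-\sigma^2}=O(\delta_n+h^{\min\{\gamma,\gamma'\}})$.

(iii) $n^{-1}\sum_l\phi_l\tr{(S_n\phi(e_l))}\to N$.
\end{Lem}
\begin{proof}
(i) Lemma \ref{mart} and (\ref{erg}) give, uniformly on $\CE$,
\begin{equation}\label{den}
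D_n=K_h*\bar f_n+O(\delta_n)=K_h*\bar f+o(1).
\end{equation}
By (\ref{Kb}), $|D_n|$ is eventually bounded below by a positive constant. Lemma \ref{mart} also gives $n^{-1}\sum_l|K_h(e-e_l)|\leq(\sup f)\int|K|+o(1)$ uniformly in $e$, and (i) follows.

(ii) Let $(Y,g,\alpha)$ be either $(Z,b,\gamma)$ or $(\xi^2,\sigma^2,\min\{\gamma,\gamma'\})$. In both cases $g$ is $\alpha$-H\"older on $\CE$, and integrating out $\varepsilon_l$ turns $Y_l$ into $g(e_l)$. Applying Lemma \ref{mart} to $Y_lK_h(e-e_l)$ and to $K_h(e-e_l)$, we get, uniformly on $\CE$,
\begin{equation}\label{bias}
D_n(e)\,(S_nY-g)(e)=\int_\CE\big(g(x)-g(e)\big)K_h(e-x)\bar f_n(x)\,dx+O(\delta_n).
\end{equation}
The integral is bounded by a constant times $h^\alpha\int|u|^\alpha|K(u)|\,du$, which is $O(h^\alpha)$ by (\ref{Ka}). Dividing by $D_n(e)$ gives (ii).

(iii) On $\CE$, let $m_n=(K_h*q)/(K_h*\bar f)$. These functions are deterministic and, by (\ref{Kb}), uniformly bounded for large $n$. By Lemma \ref{mart}, (\ref{pred}) and (\ref{erg}),
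$$
D_n\,S_n\phi=K_h*q_n+O(\delta_n)=K_h*q+o(1)
$$
uniformly on $\CE$. With (\ref{den}) and (\ref{Kb}), this gives $\normsup{S_n\phi-m_n}\to0$. Hence, using Lemma \ref{mart} and (\ref{pred}) for the bounded variables $\phi_l\tr{m_n}(e_l)$,
$$
\frac1n\sum_l\phi_l\tr{(S_n\phi(e_l))}=\frac1n\sum_l\phi_l\tr{m_n}(e_l)+o(1)=\int_\CE q_n\tr{m_n}+o(1).
$$
The functions $q$ and $\bar f$ are bounded, and continuous except at the finitely many points $s_r\pm c$. At every other point of $\CE$ we therefore have $K_h*q\to q$ and $K_h*\bar f\to\bar f$, so that $m_n\to m$. By dominated convergence, the last integral tends to $\int_\CE q\tr{m}=N$.
\end{proof}

\subsubsection{Convergence of the iterations}
By (\ref{erg}) and Lemma \ref{gap}, $\Sigma_n$ is eventually invertible and $n\Sigma_n^{-1}\to M^{-1}$. Lemma \ref{smooth}(iii) gives $A_n\to M^{-1}N$. So, for large $n$, the operator norm of $A_n$ for $\Vert\cdot\Vert_M$ is at most $\beta$, and (\ref{errtheta}) yields
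$$
\Vert\tilde\theta_n^{(k)}\Vert_M\leq\beta^{k-1}\Vert\theta-\hat\theta^{(1)}\Vert_M+\frac{\Vert R_n\Vert_M}{1-\beta}\qquad\forall k\geq1 .
$$
Since $\E_{l-1}(\phi_l\xi_l)=0$, Lemma \ref{mart} gives $n^{-1}\sum_l\phi_l\xi_l=O(\delta_n)$. With Lemma \ref{smooth}(ii), this shows that $R_n=O(\delta_n+h^\gamma)$, which proves (\ref{res1}) for $\hat\theta_n^{(k)}$. The bound for $\hat b_n^{(k)}$ follows from (\ref{errb}) and Lemma \ref{smooth}(i)--(ii).

For the variance, write
$$
\hat\xi_l-\xi_l=\tr{\phi_l}\tilde\theta_n^{(k)}-(\hat b_n^{(k-1)}-b)(e_l).
$$
By (\ref{res1}), this is $O(\delta_n+h^\gamma+\beta^k)$ uniformly in $l$ and $k\geq2$. In particular $\hat\xi_l+\xi_l$ is bounded, so $\hat\xi_l^{\,2}-\xi_l^2$ is of the same order. Lemma \ref{smooth}(i) gives
$$
\normsup{\hat\sigma^2_{n,k}-\sigma^2}\leq C\max_l|\hat\xi_l^{\,2}-\xi_l^2|+\normsup{S_n(\xi^2)-\sigma^2},
$$
and (\ref{res2}) follows from Lemma \ref{smooth}(ii).\qed

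\begin{remm}\label{last}
Omitting the term $l=n$ from the numerator or the denominator of $S_nY$ changes it by $O(\max_l|Y_l|/(nh))$, uniformly on $\CE$. As $1/(nh)=o(\delta_n)$, Lemma \ref{smooth} still holds. The rest of the proof uses nothing else about $S_n$ except its linearity, so Theorem \ref{main} also holds with the summation ranges printed in \cite{BOV}.
\end{remm}

\begin{thebibliography}{99}
\bibitem{Ans} Ansley, C. F. and Kohn, R. (1994). Convergence of the backfitting algorithm for additive models. \emph{J. Austral. Math. Soc. Ser. A} \textbf{57}, 316--329.

\bibitem{BOV} Brossat, X., Oppenheim, G. and Viano, M.-C. (2011). Estimating and forecasting partially linear models with non stationary exogeneous variables. arXiv:1102.4351.

\bibitem{Buj} Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. \emph{Ann. Statist.} \textbf{17}, 453--510.

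\bibitem{Duf} Duflo, M. (1997). \emph{Random Iterative Models}. Springer.

\bibitem{Eng} Engle, R. F., Granger, C. W. J., Rice, J. and Weiss, A. (1986). Semiparametric estimates of the relation between weather and electricity sales. \emph{J. Amer. Statist. Assoc.} \textbf{81}, 310--320.

\bibitem{Fre} Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} \textbf{3}, 100--118.

\bibitem{Hil} Hilgert, N. and Portier, B. (2009). Strong uniform consistency and asymptotic normality of a kernel based error density estimator in functional autoregressive models. arXiv:0905.2327.

\bibitem{Mam} Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. \emph{Ann. Statist.} \textbf{27}, 1443--1490.

\bibitem{Rob} Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} \textbf{56}, 931--954.

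\bibitem{Wan} Wang, Q. and Chan, N. (2014). Uniform convergence rates for a class of martingales with application in non-linear cointegrating regression. \emph{Bernoulli} \textbf{20}, 207--230.

\bibitem{Xia} Xia, Y. (2009). A note on the backfitting estimation of additive models. \emph{Bernoulli} \textbf{15}, 1148--1153.
\end{thebibliography}

\end{document}
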